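# A LINEAR MULTI-LEVEL PROGRAMMING PROBLEM WITH PRICES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When superiors set the prices faced by their subordinates, a linear program with three or more levels becomes a problem of real algebra. This paper determines its complexity. Section 2 studies the geometry of the problem and derives an upper bound. Section 3 sets out the principles of the matching lower bound, which is constructed in Section 4 and discussed in Section 5. Section 6 contains a numerical example, and Section 7 concludes.

Candler and Townsley [7] name three kinds of instrument by which one level may influence another:

i) *quantities*, which enter the right hand sides of the lower levels;

ii) *prices*, which enter their objective functions;

iii) *transformation rates*, which enter their restraint matrices.

They solve the two-level quantity problem by showing that an optimum occurs at a basic solution, and then searching the bases implicitly. They leave the other instruments for later work, and ask for an algorithm that handles prices and quantities together. With two levels a search over bases still works (Section 2.3). We show that with three levels, even a single price can make every optimal policy irrational.

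The table gives the complexity of deciding whether the top level can reach a given objective value. The number of levels $k$ is fixed, the data are rational, the variables are bounded, and ties are resolved by the usual optimistic rule.

| Instruments | Levels | Complexity | Source |
|---|---|---|---|
| Quantities | $k\ge2$ | $\Sigma^p_{k-1}$-complete | [13], [18] |
| Prices, with or without quantities | $k\ge3$ | $\Sigma_{k-2}\mathbb R^{\rm NP}$-complete | Theorems 1, 2 |
| Quantities and one price | $k\ge4$ | $\Sigma_{k-3}\mathbb R^{\rm NP}$-hard | Theorem 3 |
| Quantities and one price | $k=3$ | $\Sigma^p_2$-complete | Theorem 4 |
| All three kinds | $k\ge2$ | $\Sigma_{k-1}\mathbb R$-complete | Theorem 6 |

Here $\Sigma_j\mathbb R$ is the class defined by $j$ alternating blocks of real quantifiers, so that $\Sigma_1\mathbb R=\exists\mathbb R$. The superscript adds a satisfiability oracle, as defined in Section 2.2.

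The second and third rows are the main results. Prices turn all but the last of the Boolean quantifiers of the quantity problem into real ones, even when the only restraints are bounds on the variables. Moreover, at the cost of one extra level, a single variable coefficient in a single objective function is as hard as any number of them.

The closest earlier work is on the quantity problem. Jeroslow [13] proved its hardness. Sugishita and Carvalho [18] proved the matching upper bound, extending Buchheim's result for two levels [6], and showed that its feasible sets are described by linear inequalities. Two-level pricing, with revenue in the leader's objective, was studied in [14] and is NP-complete with one leader variable [17]. Boveroux et al. [5] prove NP-completeness for two-level problems with a scalar parameter in the matrix. Bolte et al. [4] obtain semialgebraic universality for two levels, but with polynomial data. We know of no earlier lower bound for linear multi-level programs with prices beyond the one inherited from Jeroslow.

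Two of our ideas have earlier forms. Replacing a real vector by a short integer vector that passes the same linear tests goes back to Frank and Tardos [10]; Fournier and Koiran [9] locate real points in this way with a Boolean oracle. Letting an opponent select which instance of a relation is checked is the device of Fischer and Rabin [8]. Theorem 3 also has a qualitative relative in [15], where a nonlinear semialgebraic set is shown to define multiplication on an interval.

Candler and Townsley assume that responses are unique. Theorem 5 shows that if they are unique at *every* setting of the higher levels, a rational optimum exists for all $k$. It also shows that the three-level problem is $\exists\mathbb R$-hard however ties are broken.

## 2. GEOMETRY OF THE MULTI-LEVEL PRICE PROBLEM

### 2.1 Problem Definition

Let $x=(x_1,\dots,x_k)\in\mathbb R^n$, where level $j$ controls $x_j\in\mathbb R^{n_j}$. Level $k$ moves first and level 1 last. Write $\bar x_j=(x_{j+1},\dots,x_k)$. The *fibre* of a set over $\bar x_j$ consists of its points having that value of $\bar x_j$.

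The restraints define a nonempty rational polytope $S_0=\{x: Hx\le b\}$, and include bounds on every variable. Level $j$ maximizes

$$g_j(x)=\sum_{i\le j}(c_{ji}+Q_{ji}\bar x_j)\cdot x_i. \tag{1}$$

Each objective is thus linear once the superiors have moved, and $g_k$ is linear outright. Each nonzero entry of a matrix $Q_{ji}$ counts as one *price*. For $j=1,\dots,k$ define

$$S_j=\{x\in S_{j-1}:\ g_j(x)\ge g_j(x')\text{ for all }x'\in S_{j-1}\text{ with }\bar x'_j=\bar x_j\}. \tag{2}$$

This is the optimistic rule: a tie at one level is resolved by the levels above it, nearest first. The feasible solutions form $S_{k-1}$, and the optimal solutions form $S_k$.

**P1** – Given these data and a rational number $\tau$, decide whether some $x\in S_{k-1}$ has $g_k(x)\ge\tau$.

We call P1 a *pure price* problem if $S_0$ is a box, so that no level restricts the choices of another. We call it a *single price* problem if it has at most one price, with $S_0$ arbitrary.

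### 2.2 A Related Decision Problem

A *SAT gate* reads the encoding of a Boolean formula, and outputs 1 exactly when the formula is satisfiable.

**P2** – Given integer polynomials $f_1,\dots,f_m$, written as arithmetic expressions, and a Boolean circuit $\Gamma$ that may contain SAT gates, decide the sentence

$$\exists X_1\,\forall X_2\,\exists X_3\cdots X_j:\quad \Gamma\big([f_1(X)\ge0],\dots,[f_m(X)\ge0]\big)=1. \tag{3}$$

The $X_i$ are blocks of real variables, and square brackets denote truth values.

For fixed $j$, let $\Sigma_j\mathbb R^{\rm NP}$ be the class of problems with a polynomial-time many-one reduction to P2. Without SAT gates we obtain the standard class $\Sigma_j\mathbb R$ [16]. Oracle versions of this hierarchy are studied in [11]. We have

$$\Sigma_j\mathbb R\ \cup\ \Sigma^p_{j+1}\ \subseteq\ \Sigma_j\mathbb R^{\rm NP}\ \subseteq\ \Sigma_{j+1}\mathbb R .$$

For the first inclusion, read Boolean variables as signs, and give the innermost Boolean block to a SAT gate. The second follows from Lemma 2 below.

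### 2.3 Geometry of the Two Lowest Levels

Let $I$ be a set of rows of $H$, possibly empty, whose $x_1$-parts are linearly independent. Let $F_I$ be the set of $x\in S_0$ at which these rows are tight and $c_{11}+Q_{11}\bar x_1$ is a nonnegative combination of their $x_1$-parts.

By independence, the multipliers are affine functions of $\bar x_1$. Hence $F_I$ is a polytope whose inequalities can be computed from $I$ in polynomial time. L.P. duality and Carathéodory's theorem give

$$S_1=\bigcup_I F_I .$$

For $k=2$ this is the familiar reason why a search over bases succeeds: one L.P. problem is solved for each $I$.

Now fix $\bar x_2$. The function $g_2$ is linear on the fibre of $F_I$, so if that fibre is nonempty its maximum is attained at a vertex. A vertex is determined by a set $J$ of $n_1+n_2$ inequalities of $F_I$ whose $(x_1,x_2)$-parts are independent. Let $\varphi_{IJ}(x)$ be the point that has the same $\bar x_2$ as $x$ and makes these inequalities tight. The map $\varphi_{IJ}$ is affine. We conclude that $x\in S_2$ if and only if

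$$\begin{aligned}&x\in F_I\text{ for some }I,\text{ and}\\ &\text{no pair }(I,J)\text{ has both }\varphi_{IJ}(x)\in F_I\text{ and }g_2(\varphi_{IJ}(x))>g_2(x).\end{aligned} \tag{4}$$

Let $w(x)\in\mathbb R^d$ list the monomials in $x$ of degree at most two. Every test in (4) asks for the sign of $a\cdot w(x)$, where the integer vector $a$ is computable in polynomial time from $I$ and $J$. In particular $\|a\|_\infty\le M$, for a known integer $M$ of polynomial length.

### 2.4 Integer Substitutes for Real Policies

There are exponentially many tests in (4), and a SAT gate cannot read the real vector $w(x)$. We therefore replace that vector.

Let $\mathcal A=\{a\in\mathbb Z^d:\|a\|_\infty\le M\}$. Call vectors $v_1,\dots,v_d$ *concordant* if no $a\in\mathcal A$ has $a\cdot v_i>0>a\cdot v_l$ for some $i,l$.

**Lemma 1.** *Every $w\in\mathbb R^d$ can be written as $\sum_{i=1}^d\lambda_iv_i$, where all $\lambda_i>0$ and the $v_i$ are concordant integer vectors with $\|v_i\|_\infty\le d!\,M^d$. For any such representation, $w^*=\sum_i v_i$ satisfies*

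$$\operatorname{sign}(a\cdot w^*)=\operatorname{sign}(a\cdot w)\qquad\text{for all }a\in\mathcal A.$$

**Proof.** Consider the cone

$$K=\{v: a\cdot v\ge0\text{ for every }a\in\mathcal A\text{ with }a\cdot w\ge0\}.$$

It contains $w$. Since $\mathcal A=-\mathcal A$, any vectors of $K$ are concordant. Since $\mathcal A$ contains the unit vectors, $K$ lies in an orthant and is pointed. Thus $w$ is a positive combination of at most $d$ extreme rays. By Cramer's rule each has an integer generator of the stated size. Pad the list with zero vectors.

For the second assertion, the numbers $a\cdot v_i$ are all nonnegative or all nonpositive. All their positive combinations therefore have the same sign. ∎

Call a representation of $w(x)$ as in Lemma 1 a *certificate*. Encode the $v_i$ by binary digits, each a real variable $\xi$ with $\xi^2=\xi$. A certificate is then checked by polynomially many polynomial tests, together with one SAT gate for concordance.

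Given a certificate, evaluate each test of (4) at $w^*$ in place of $w(x)$. The outcome is unchanged, although $w^*$ need not be a vector of monomials. Both lines of (4) are now questions about a short integer vector, and each is answered by a SAT gate.

A certificate always exists, and every certificate gives the right answer. Hence $S_2$ has two descriptions in the language of (3). One has a single existential block: some certificate accepts. The other has a single universal block: every certificate accepts.

By (2), $x\in S_j$ if and only if

$$x\in S_{j-1}\quad\text{and}\quad\forall x'\,\big(\bar x'_j\ne\bar x_j\ \text{ or }\ g_j(x')\le g_j(x)\ \text{ or }\ x'\notin S_{j-1}\big). \tag{5}$$

Using both descriptions of $S_2$, we describe $S_3$ with one universal block. By induction, $S_j$ is described for $j\ge3$ with $j-2$ alternating blocks, the first universal. For fixed $k$ these descriptions have polynomial length.

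Finally, P1 places an existential block in front of the description of $S_{k-1}$. For $k=3$ this block merges with the existential description of $S_2$. We have proved:

**Theorem 1.** *For every fixed $k\ge3$, problem P1 belongs to $\Sigma_{k-2}\mathbb R^{\rm NP}$.*

## 3. PRINCIPLES OF THE CONSTRUCTION

In the lower bound, the upper levels play the quantifiers of (3). The last of them also submits an account of all the arithmetic. The next level audits this account, and the levels below hold the auditor to its rules.

### 3.1 A Game of Accounts

The data of the game are:

- a vector $u$ of variables in $[0,1]$, divided into $j$ blocks;
- a list of equations $u_au_b=u_c$ between its coordinates;
- rational affine functions $\ell_i(u)$;
- a Boolean circuit $C(\sigma,y)$ without SAT gates.

Put $\sigma_i(u)=[\ell_i(u)\ge0]$. Call $u$ *sound* if all the equations hold and no Boolean vector $y$ has $C(\sigma(u),y)=1$.

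**P3** – Two players choose the blocks alternately. The player who moves last wins exactly when $u$ is sound. Decide whether the player who moves first can force a win.

**Lemma 2.** *P2 reduces in polynomial time to P3 with the same number of blocks. If $\Gamma$ has no SAT gates, then $C$ does not depend on $y$.*

**Proof.** To begin with, let the variables range over $[-1,1]$. In place of a real variable $X$, its owner chooses a pair $(X',X'')$. The pair stands for $X'/X''$ if $X''\ne0$, and for 0 otherwise.

The last mover also chooses a scale $\lambda$, and a number $s_\nu$ for each subexpression $\nu$ of the polynomials. We take these to be built from the variables and the constant 1. The requirements are

$$\lambda>0,\qquad s_1=\lambda,\qquad s_{\mu\pm\nu}=s_\mu\pm s_\nu,\qquad \lambda s_{\mu\nu}=s_\mu s_\nu,$$

and, for each variable $X$,

$$(X''\ne0\text{ and }X''s_X=\lambda X')\quad\text{or}\quad(X''=0\text{ and }s_X=0).$$

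They force $s_\nu$ to be $\lambda$ times the value of $\nu$. They can always be met within $[-1,1]$ by taking $\lambda$ small. The signs of the $s_{f_i}$ then give the inputs of $\Gamma$.

Through the signs of further variables, the last mover declares the output of every gate of $\Gamma$. It also declares a satisfying assignment for every SAT gate whose declared output is 1.

Now write each variable as $2u_a-1$ with $u_a\in[0,1]$. Name each product $u_au_b$ that occurs by a new variable $u_c$ of the last block. These are the equations of the game. All the requirements become Boolean combinations of affine inequalities, which supply the $\ell_i$.

Let $C(\sigma,y)=1$ when any of the following occurs:

- a requirement fails;
- an ordinary gate has the wrong declared output for its inputs;
- a declared assignment does not satisfy its formula;
- $y$ satisfies the formula at a SAT gate declared to output 0;
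- the declared output of $\Gamma$ is a loss for the last mover.

In a sound $u$ every declaration is correct. Conversely, if the true output of $\Gamma$ favors the last mover, correct declarations make $u$ sound. The game therefore has the same winner as the sentence. ∎

Giving the choice of $y$ to the opponent, as one more move, proves the second inclusion in Section 2.2.

### 3.2 The Audit

The auditor chooses one *option* $e$. An option is a triple $(p_e,z_e,t_e)$ of affine functions of $u$, and its *gain* is $p_ez_e-t_e$. The options are as follows.

| Option | Triple | Gain |
|---|---|---|
| Object that $u_c$ is too small | $(u_a,\ u_b,\ u_c)$ | $u_au_b-u_c$ |
| Object that $u_c$ is too large | $(u_a,\ 1-u_b,\ u_a-u_c)$ | $u_c-u_au_b$ |
| Object through the circuit | $(0,0,-1)$ | $1$ |
| Pass | $(0,0,0)$ | $0$ |

The first two are offered for every equation. All gains lie in $[-1,1]$.

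**P4** – Given $u$, choose Boolean vectors $\sigma,y$ and one option, so as to maximize $2\sum_i\sigma_i$ plus the gain. The value $\sigma_i=1$ is allowed only if $\ell_i(u)\ge0$. The circuit objection is allowed only if $C(\sigma,y)=1$.

Let $\alpha_e\in\{0,1\}$ indicate the chosen option, and write $\omega$ for the indicator of passing.

**Lemma 3.** *P4 has an optimal solution with $\omega=1$ if and only if $u$ is sound.*

**Proof.** Choosing $\sigma=\sigma(u)$ and passing earns $2\sum_i\sigma_i(u)$. Any other allowed $\sigma$ loses at least 2 and gains at most 1. So $\sigma=\sigma(u)$ at every optimum. Passing is then optimal exactly when no allowed objection has positive gain, which is the definition of soundness. ∎

The gates of $C$ can be written as linear inequalities in 0–1 variables. So can any implication with a 0–1 premise and a linear conclusion in bounded variables. We use this to put P4 in two forms.

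*Form A.* Add variables $z'_e\in[0,1]$ and $t\in[-1,1]$. Require $z'_e=0$ if $\alpha_e=0$, and $(z'_e,t)=(z_e,t_e)$ if $\alpha_e=1$. Maximize

$$2\sum_i\sigma_i+\sum_ep_ez'_e-t .$$

All inequalities are linear, and the coefficients $p_e$ are fixed by the auditor's superiors.

*Form B.* Add variables $p,z,q\in[0,1]$ and $t\in[-1,1]$. Require $(p,z,t)=(p_e,z_e,t_e)$ if $\alpha_e=1$, and require $pz\ge q$. Maximize

$$2\sum_i\sigma_i+q-t .$$

The objective is linear, and exactly one inequality is not.

### 3.3 Two Switches

A *switch* for a condition on higher variables is a lower variable $\beta\in[0,1]$ with two properties. If the condition holds, some optimal response has $\beta=1$. If it fails, every optimal response has $\beta=0$.

The *one-level switch* handles an affine condition $G\ge0$. Level 1 controls $\beta$ and receives $G\beta$. Both properties are immediate, and no restraint other than the bounds is needed.

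The *two-level switch* handles a condition $pz\ge q$, where $p,z,q$ are affine functions of the variables above level 2, with values in $[0,1]$. Level 2 controls $\beta$. Level 1 controls $r,r'\in[0,1]$, subject to

$$r\ge z+\beta-1,\qquad r'\ge q-\beta. \tag{6}$$

Level 1 receives $-r-r'$, and level 2 receives $pr+r'$. Since $r=r'=1$ always satisfies (6), these restraints do not limit the higher levels.

**Lemma 4.** *If $pz\ge q$, then $\beta=1$ is optimal for level 2, and it is the only optimum if $pz>q$. If $pz<q$, then $\beta=0$ is the only optimum.*

**Proof.** After the unique response of level 1, level 2 receives

$$h(\beta)=p\max(0,z+\beta-1)+\max(0,q-\beta).$$

This function is convex, with $h(0)=q$ and $h(1)=pz$. Hence $h(\beta)\le(1-\beta)q+\beta pz$, and all three assertions follow. ∎

An affine condition $G\ge0$ has a two-level switch with no price at all. Scale $G$ so that $|G|\le1$ within the bounds on the variables, and take $p=1$, $z=(1+G)/2$ and $q=1/2$.

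When several switches are present, their contributions to each objective are added. The lower problems then separate, so the switches respond independently.

## 4. THE CONSTRUCTION

Start with an instance of P3 having $j$ blocks. Version A uses Form A and one-level switches, with the auditor at level 2. Version B uses Form B and two-level switches, with the auditor at level 3.

**Step 1.** Give the auditor the variables $v$ of the chosen form. Restrict them only to their box, with the 0–1 variables relaxed to $[0,1]$.

**Step 2.** Install a switch for each inequality of the form, counting an equation as two inequalities. For each 0–1 variable $v_i$, install one switch for $v_i\ge1$ and one for $v_i\le0$.

**Step 3.** Let the auditor maximize the objective of the form plus $W\sum\beta$. Here $W$ exceeds the difference between any two values of that objective on the box of $(u,v)$.

**Step 4.** Above the auditor place $j$ levels, which choose the blocks of $u$ in order. The lowest of them maximizes $\omega$, the next maximizes $-\omega$, and so on alternately.

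The construction takes polynomial time, and all the objectives have the form (1). Version A is a pure price problem with $j+2$ levels. Version B has $j+3$ levels. Its only price is the coefficient of $r$ in the switch for $pz\ge q$.

**Lemma 5.** *In either version an optimal solution exists. Every optimal solution has $\omega=1$ if the last mover can force a win in P3, and $\omega=0$ otherwise.*

**Proof.** Let $N$ be the number of inequalities plus the number of 0–1 variables. At most one of the two conditions on a 0–1 variable can hold. So exactly $N$ conditions hold when $v$ is feasible for the form, and at most $N-1$ hold otherwise.

For given $(u,v)$, the largest value of $\sum\beta$ over the optimal responses is the number of conditions that hold. By (2), the auditor maximizes jointly over $v$ and these responses. The form has an optimal solution for every $u$, and by the choice of $W$ any feasible $v$ is better than any infeasible one. The auditor's optimal choices of $v$ are therefore exactly the optimal solutions of the form.

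Consequently the auditor's solution set has a nonempty fibre over every $u$, on which $\omega\in\{0,1\}$. By Lemma 3, this fibre contains a point with $\omega=1$ exactly when $u$ is sound.

The next level maximizes $\omega$ over its own block and these fibres. The maximum is attained, because $\omega$ takes only two values. Each fibre of its solution set is thus nonempty. On that fibre $\omega$ is constant, and equals 1 exactly when a sound completion exists.

Each further level takes the minimum or the maximum of this constant over its own block. This is backward induction in P3. ∎

Set $\tau=1$ if the top level maximizes $\omega$, and $\tau=0$ if it maximizes $-\omega$. The answer to P1 is then yes exactly when the first mover wins. With Lemma 2 and Theorem 1, this gives the two main results.

**Theorem 2.** *For every fixed $k\ge3$, problem P1 is $\Sigma_{k-2}\mathbb R^{\rm NP}$-complete. It remains so when restricted to pure price problems.*

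**Theorem 3.** *For every fixed $k\ge4$, the single price problem is $\Sigma_{k-3}\mathbb R^{\rm NP}$-hard. Hence P1 with $k-1$ levels and any number of prices reduces in polynomial time to P1 with $k$ levels and one price.*

The construction also shows which sets of optimal policies can occur.

**Corollary.** *Let $Z\subseteq[0,1]^m$ be a nonempty set defined by a Boolean combination of integer polynomial inequalities. Then $Z$ is a coordinate projection of the optimal set of a three-level pure price problem, and also of a four-level single price problem.*

**Proof.** Use a game with one block. Name the monomials by successive products, so that the polynomials become affine, and let $C$ output 1 on the sign patterns that violate the definition of $Z$. The sound vectors project onto $Z$. By the proof of Lemma 5, they are exactly the optimal choices of the top level. ∎

For instance, the equations $u_{i+1}=u_i^2$ and $u_m=1/2$ give problems of size polynomial in $m$ in which the optimal $u_0$ has algebraic degree $2^m$.

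## 5. REMARKS

**The extra level.** In Version B the auditor, rather than the top level, sets the price. One price can then check any of the products. The next theorem, proved in Appendix I, shows that the extra level is needed for $\exists\mathbb R$-hardness unless $\exists\mathbb R\subseteq\Sigma^p_2$.

**Theorem 4.** *The three-level single price problem is $\Sigma^p_2$-complete. Nevertheless, every algebraic number in $[0,1]$ is the unique optimal value of the price in some such problem.*

**Ties.** Steps 3 and 4 use the optimistic rule. The next theorem, proved in Appendix II, shows that irrational optima require ties somewhere, but that $\exists\mathbb R$-hardness does not depend on their resolution.

**Theorem 5.**

(a) *Suppose that for every $j<k$, the set $S_j$ has exactly one point over each $\bar x_j$ in the projection of $S_0$. Then $S_{k-1}$ is a finite union of rational polytopes, and there is a rational optimal solution.*

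(b) *For three levels, with prices and quantities, it is $\exists\mathbb R$-hard to distinguish the following cases. In the first, some policy with unique responses attains $g_3=\tau$. In the second, $g_3\le\tau-1$ for every policy and all optimal responses.*

**Transformation rates.** Define the *rate problem* as P1 in which the entries of $H$ multiplying $x_i$ may also be affine functions of $\bar x_i$. The bounds on the variables stay constant. The remaining Boolean quantifier then becomes real, as Appendix III shows.

**Theorem 6.** *For every fixed $k\ge2$, the rate problem is $\Sigma_{k-1}\mathbb R$-complete.*

## 6. NUMERICAL EXAMPLE

One switch already produces an irrational optimum. Take five variables, all in $[0,1]$:

$$\begin{array}{lll}
\text{level 3 chooses }p,z&\text{to maximize}&2\beta-p-z,\\
\text{level 2 chooses }\beta&\text{to maximize}&pr+r',\\
\text{level 1 chooses }r,r'&\text{to maximize}&-r-r',
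\end{array}$$

subject to

$$r\ge z+\beta-1,\qquad r'\ge\tfrac12-\beta .$$

We may read $p$ as an output price and $z$ as a resource allowance. Together they must induce a producer to adopt a new activity, $\beta=1$, in place of one that earns $1/2$. By Lemma 4, adoption is optimal exactly when $pz\ge1/2$.

| $p=z$ | Return at $\beta=0$ | Return at $\beta=1$ | Response | $g_3$ |
|---|---|---|---|---|
| $0$ | $0.5$ | $0$ | $0$ | $0$ |
| $0.6$ | $0.5$ | $0.36$ | $0$ | $-1.2$ |
| $1/\sqrt2$ | $0.5$ | $0.5$ | $1$, by the tie rule | $2-\sqrt2$ |
| $0.8$ | $0.5$ | $0.64$ | $1$ | $0.4$ |

If $pz<1/2$, then $g_3\le0$. If $pz\ge1/2$, then $p+z\ge2\sqrt{pz}\ge\sqrt2$. The unique optimal policy is therefore $p=z=1/\sqrt2$, with value $2-\sqrt2$.

Under any other tie rule the same value is the supremum, since it is approached through policies with $pz>1/2$. No search over the basic solutions of rational L.P. problems can produce it.

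## 7. CONCLUSION

With two levels, prices and quantities lead to the same polyhedral geometry. From three levels on, they do not. Quantities keep the problem within the polynomial hierarchy, whereas prices produce arbitrary semialgebraic sets of optimal policies. Under the optimistic rule, the $k$-level price problem is complete for $k-2$ real quantifier blocks with a satisfiability oracle.

The results on algebraic numbers and optimal sets are unconditional. The completeness results do not by themselves separate the classes involved. Two questions are left open: the exact class of the single price problem for $k\ge4$, which lies between the bounds of Theorems 3 and 1, and the exact classification under other tie rules.

## Appendix I: Three Levels and One Price

We prove Theorem 4.

*Hardness.* Jeroslow's theorem gives $\Sigma^p_2$-hardness for three levels with common restraints, bounded variables and no prices; see [13] and [18, Theorem 1].

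*Membership.* Take all the functions whose signs are tested in (4), together with $g_3-\tau$. Each has the form $A(x)+pB(x)$, where $A$ and $B$ are affine and $p$ is the variable that sets the price. Replace the factor $p$ by a parameter $\pi$. Add to the list the function $p-\pi$, the constant 1, and the coordinates of $x$.

For fixed $\pi$ this is a family of affine functions of full rank $n+1$. The answer to P1 is yes exactly when, for some $\pi$, the family realizes a sign pattern that satisfies (4), $g_3\ge\tau$ and $p=\pi$.

The realizable sign patterns are determined by the signs of the maximal minors of the coefficient matrix. This is the fact that a chirotope determines its covectors [3]. After denominators are cleared, the minors are integer polynomials in $\pi$, of degree at most $n+1$ and with coefficients of polynomial length.

Apply the standard root bounds [2] to products of two nonzero minors. They show that all roots have magnitude at most $2^{L}$, and that distinct roots are at least $2^{-L}$ apart, where $L$ is polynomial in the input length. Without changing the sign of any minor, we may thus take $\pi$ to be either a root of a nonzero minor or a rational number of polynomial length.

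For this $\pi$, the points with the required pattern form the relative interior of a polytope contained in $S_0$. This interior contains the mean of at most $n+1$ vertices. By Cramer's rule, the coordinates of that mean are rational functions of $\pi$ of polynomial size.

Guess $\pi$, by a polynomial and an isolating interval, and guess this point. Signs of polynomials at $\pi$ can be computed in polynomial time [2]. Hence (4) is verified by guessing $I$ for its first line and checking all pairs $(I,J)$ universally for its second. This places the problem in $\Sigma^p_2$.

*Algebraic prices.* Let $\xi\in[0,1]$ be a root of the nonzero integer polynomial $\sum_{i=0}^da_iX^i$. The top level chooses $p$ in a rational subinterval of $[0,1]$ that contains $\xi$ and no other root. It also chooses $u_i,u'_i\in[0,1]$ for $1\le i\le d$, subject to

$$u_i+u'_i=p,\qquad \sum_{i=0}^da_iu_i=0,\qquad\text{where }u_0=1.$$

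Install two-level switches for

$$pu_{i-1}\ge u_i\qquad\text{and}\qquad p(1-u_{i-1})\ge u'_i,$$

and let the top level maximize $\sum\beta$.

All the conditions hold exactly when $u_i=p^i$ for every $i$. This is possible with $p=\xi$ and with no other $p$, so every optimal solution has $p=\xi$. The only nonlinear part of $g_2$ is $p\sum r$. Naming $\sum r$ as one more variable of level 1 leaves a single price. ∎

## Appendix II: Ties

We prove Theorem 5.

(a) Let $D_j$ be the projection of $S_0$ on $\bar x_j$, with $D_0=S_0$. We show by induction that $S_j$ is a finite union of rational polytopes and is the graph of a continuous map on $D_j$. The case $j=0$ is trivial.

Suppose the claim holds for $j-1$. The fibres of the polytope $D_{j-1}$ vary continuously over $D_j$, and level $j$ maximizes a continuous function on them. By Berge's maximum theorem, its unique response is continuous.

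The response is a vertex of a fibre of one of the polytopes making up $S_{j-1}$. As in Section 2.3, it therefore agrees at each point with one of finitely many rational affine maps.

Partition $D_j$ into convex cells according to the signs of the coordinates of all differences of these maps. On each cell, any two maps agree everywhere or nowhere. By continuity and connectedness, the response equals a single map on the cell, and hence on its closure. This completes the induction.

The linear function $g_k$ attains its maximum at a vertex of one of the polytopes of $S_{k-1}$, and that vertex is rational.

(b) We use two published results. First, it is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[1/2,2]$ [1]. Dividing the variables by 4 gives equations

$$u_a=\tfrac14,\qquad u_a+u_b=u_c,\qquad u_au_b=\tfrac1{16},$$

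with all variables in $[1/8,1/2]$.

Second, an integer polynomial of degree at most four that is positive on a rational box has minimum at least $2^{-2^{L}}$ there, where $L$ is polynomial in the input length [12]. Apply this to a multiple of the sum of the squared residuals. We obtain a polynomially bounded $m$ such that, if the system has no solution, every point of the box has a residual exceeding $16^{-2^m}$ in absolute value.

The top level chooses $u$ and $\delta_1,\dots,\delta_m\in[0,1/16]$. Put $\delta_0=1/16$. Install two-level switches for $\delta_{i-1}\delta_{i-1}\ge\delta_i$, and for the conditions that each residual is at least $-\delta_m$ and at most $\delta_m$. For a product equation these conditions are

$$u_au_b\ge\tfrac1{16}-\delta_m,\qquad u_a(1-u_b)\ge u_a-\tfrac1{16}-\delta_m ,$$

and both right hand sides lie in $[0,1]$. Let $g_3=\sum\beta$, and let $\tau$ be the number of switches.

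If the system has a solution, choose it and take $\delta_i=\delta_{i-1}^2/2$. Every condition then holds strictly. By Lemma 4, the responses are unique and $g_3=\tau$.

Suppose the system has no solution. The conditions on the $\delta_i$ imply $\delta_m\le16^{-2^m}$, so every policy violates some condition. The corresponding $\beta$ is 0 in every optimal response, and $g_3\le\tau-1$. ∎

## Appendix III: Transformation Rates

We prove Theorem 6.

*Membership.* Level 1 still solves an L.P. problem. So $S_1$ has an existential description by duality, and a universal one by (2). Neither uses SAT gates. The induction based on (5) now starts one level lower, and places the problem in $\Sigma_{k-1}\mathbb R$.

*Hardness.* Apply Lemma 2 to a sentence with $k-1$ blocks and no SAT gates. Let the last mover also declare the gate values of $C$, through the signs of further variables. An equation of the game holds exactly when both of its objections have nonnegative gain. Soundness therefore becomes a formula in conjunctive normal form whose atoms are tests $pz-t\ge0$. Here $p,z,t$ are affine in $u$, and $z\in[0,1]$. We may assume that no clause repeats a test.

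For each test, give level 1 variables $s,s'\in[0,1]$ with

$$s'=zs,\qquad ps'-ts\ge0 .$$

Then $s$ may take any value in $[0,1]$ if the test holds, and must be 0 if it fails. Give level 1 also a variable $\omega\in[0,1]$. For each clause, bound $\omega$ above by the sum of the literals, written as $s$ or $1-s$. These restraints are feasible for every $u$.

Level 1 maximizes $2\sum s+\omega$. Lowering the variables $s$ from their largest values by a total of $\Delta$ raises the bound on $\omega$ by at most $\Delta$. The unique response therefore sets each $s$ to the truth value of its test. It has $\omega=1$ if $u$ is sound, and $\omega=0$ otherwise.

Place the $k-1$ blocks of $u$ above level 1, as in Step 4. The backward induction in Lemma 5 completes the reduction. ∎
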